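# POSITIVE DEFINITE DIRECTION-SET UPDATES WITH PRESCRIBED CURVATURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coope and Hutchinson update $n$ conjugate directions so that a weak or strong quasi-Newton condition and the second derivatives along all the directions are matched together. Their correction can be used only if the result happens to be positive definite. We ask when such data admit any positive definite matrix, and which one should be chosen. If the step involves at least three of the directions, existence is decided by sign conditions and one polygon inequality. The matrix that is best in the log-determinant measure is then obtained from one monotone scalar equation and $\mathcal O(n^2)$ further operations. For the strong condition it is the BFGS update of a reweighted direction set in which one weight may be negative. With exact derivatives, backtracking and a safeguard on the weights, this update gives global convergence, at an explicit superlinear rate, on every self-concordant function that has a positive definite Hessian and a minimizer.

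**Key words.** Direction-set updates, conjugate directions, positive definiteness, BFGS formula, column scaling, superlinear convergence.

**AMS subject classifications.** 65K05, 90C25, 90C53, 90C56.

## 1. Introduction.

Storing a Hessian approximation $B$ through conjugate directions $S=[s_1,\dots,s_n]$, with $H=B^{-1}=SS^T$, allows the directions to be rescaled individually. Scaling rules for the BFGS method have been studied by Powell [15], Coope [2], Lalee and Nocedal [12] and Siegel [17]. Siegel shows that a plausible rule can destroy superlinear convergence. The rule in [2] suits derivative-free optimization, because central differences along $s_i$ estimate the curvature $d_i$ as well as the slope.

Coope and Hutchinson [3] use this information more fully. Given a step $p=Sh$, they require the new matrix to satisfy

$$s_i^TB^+s_i=d_i,\qquad i=1,\dots,n,\tag{1.1}$$

together with either the weak quasi-Newton condition

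$$p^TB^+p=d\tag{1.2}$$

or the strong one,

$$B^+p=y.\tag{1.3}$$

They find the smallest correction in a scaled Frobenius norm. They also show that (1.1) and (1.3) are independent exactly when $\operatorname{nnz}(h)\ge3$, where nnz counts nonzero components. However, a new direction set exists only if $B^+$ is positive definite, and their formulas do not guarantee this.

For (1.3) alone the position is well understood: a positive definite solution exists if and only if $p^Ty>0$, and the BFGS formula then supplies one. This paper finds the test and the formula that play these roles when (1.1) is added. Section 2 shows that the correction of [3] can fail on quite well conditioned quadratics. Sections 3–5 give the existence test, the optimal update and its factorization.

Section 6 treats a safeguarded method with exact derivatives on self-concordant functions. It is proved that

$$f(x_k)-f_*\le\Delta\,(cK/k)^k,\qquad K=\ln(3n)+\Phi+n^2\Delta,$$

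where $\Delta=f(x_0)-f_*$ and $c$ depends only on the safeguard. The quantity $\Phi$ is at most $n\ln\kappa$, where $\kappa$ is the condition number of $S_0^T\nabla^2f(x_0)S_0$ after the best diagonal scaling. The directions may be rotated arbitrarily between iterations.

The closest variational results are those of Fletcher [8], [9], for the secant condition with and without sparsity, and of Dennis and Wolkowicz [6], for the weak condition alone. The closest convergence bound is that of Jin and Mokhtari [10] for ordinary BFGS. It has the same form, but it requires *strong* self-concordance, and its constant contains $\operatorname{tr}(\nabla^2f(x_*)^{-1}B_0)$. Our bound needs only ordinary self-concordance and is logarithmic in the initial conditioning. The price is the use of the curvatures and the term $n^2\Delta$. Faster rates are known for strongly convex functions when Hessian-vector products along specially chosen directions are available [11].

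## 2. The minimum norm correction and loss of definiteness.

Suppose that the data in (1.1) and (1.3) come from a quadratic with positive definite Hessian $G$. Put $M=S^TGS$ and scale the step so that $\|h\|=1$. The update of [3, Section 4] gives a matrix $N=S^TB^+S$ with

$$N=\Lambda+\lambda h^T+h\lambda^T,\qquad N_{ii}=M_{ii},\qquad Nh=Mh,\tag{2.1}$$

where $\Lambda$ is diagonal. The equations for $\lambda$ are well conditioned when all components of $h$ are small. In that limit the threshold for loss of definiteness is a condition number of 4.

**Theorem 2.1.** *Let $M$ have condition number $\kappa$, and suppose that $\eta=\max_ih_i^2<\frac12$. Then $N$ is positive definite if*

$$(\sqrt\kappa-1)^2+\frac{(\kappa-1)\eta}{1-2\eta}<1.\tag{2.2}$$

*For every $\kappa>4$ and all sufficiently large $n$, there is an example with $\eta=1/n$ and all $M_{ii}=1$ in which $N$ is indefinite.*

*Proof.* Let $a\le b$ be the extreme eigenvalues of $M$ and let $u_i=e_i-h_ih$. By (2.1), $u_i^T\Lambda u_i=u_i^TNu_i=u_i^TMu_i$. With $\phi_i=\Lambda_{ii}-a$ and $\rho=\sum h_i^2\phi_i$, this reads

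$$(1-2h_i^2)\phi_i+\rho h_i^2=\delta_i,\qquad \delta_i=u_i^T(M-aI)u_i.\tag{2.3}$$

Multiplying by $h_i^2/(1-2h_i^2)$ and summing gives

$$\rho\sum\frac{h_i^2(1-h_i^2)}{1-2h_i^2}=\sum\frac{h_i^2\delta_i}{1-2h_i^2}.$$

Since $0\le\delta_i\le(b-a)(1-h_i^2)$, we have $0\le\rho\le b-a$. Hence $\Lambda_{ii}\ge a-(b-a)\eta/(1-2\eta)$.

Let $m=h^TMh$ and let $w$ be a unit vector orthogonal to $h$. The restriction of $N$ to the plane of $h$ and $w$ is

$$\begin{bmatrix}m&w^TMh\\ w^TMh&w^T\Lambda w\end{bmatrix}.\tag{2.4}$$

Because $(bI-M)(M-aI)$ is positive semi-definite,

$$(w^TMh)^2\le\|Mh\|^2-m^2\le(b-m)(m-a)\le(\sqrt b-\sqrt a)^2m.$$

Thus (2.2) makes (2.4) positive definite for every $w$, which proves the first assertion.

For the second, take $h_i=n^{-1/2}$ and $M=I+tvv^T$, with $t=\kappa-1$ and $v_i=\pm n^{-1/2}$. Choose the signs so that $(v^Th)^2\to\frac13$. Now $\delta_i\le4t/n$, so (2.3) gives $\Lambda_{ii}\le1+4t/(n-2)$. Take $w$ in the plane of $h$ and $v$. The upper limit of the determinant of (2.4) is at most

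$$1+t/3-2t^2/9=(3-t)(3+2t)/9<0.$$

Finally, $M$ has constant diagonal and $N$ is linear in $M$, so the diagonal can be scaled to one. □

## 3. Positive definiteness and the weak quasi-Newton condition.

Conditions (1.1) and (1.2) prescribe the lengths of $n+1$ vectors that satisfy one linear relation. The strong condition will be reduced to the same form, so general notation is used. Let $u_1,\dots,u_r$ span $\mathbf R^{r-1}$, with

$$\sum h_iu_i=0,\qquad\operatorname{nnz}(h)\ge3.$$

A positive definite matrix $R$ is sought with

$$u_i^TRu_i=b_i,\qquad i=1,\dots,r.\tag{3.1}$$

In the norm defined by $R$, the vectors $h_iu_i$ form a closed polygon with sides $\ell_i=|h_i|\sqrt{b_i}$. This suggests the conditions

$$b_i>0\ \text{ for all }i,\qquad 2\max_i\ell_i<\sum_i\ell_i.\tag{3.2}$$

Number the vectors so that $\ell_1$ is largest, and put $q_i=\ell_i/\ell_1$. For $i\ge2$ and $\omega>0$, let $t_i(\omega)$ be the larger root of

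$$t^2-\omega t+(\omega-1)q_i^2=0,\tag{3.3}$$

that is,

$$t_i(\omega)=\tfrac12\Big[\omega+\sqrt{(\omega-2q_i^2)^2+4q_i^2(1-q_i^2)}\Big].$$

The scalar equation to be solved is

$$\sum_{i=2}^r\frac{q_i^2}{t_i(\omega)}=1,\tag{3.4}$$

and its root defines the weights

$$\sigma_1=\frac{\omega-1}{\omega b_1},\qquad\sigma_i=\frac{t_i(\omega)}{\omega b_i},\quad i\ge2.\tag{3.5}$$

The geometry behind the next lemma is due to Fiedler [7], who studied the simplex of greatest volume spanned by a polygon with given sides. The polygon inequality also describes the null vectors of correlation matrices [5]. A direct proof is given because we need the explicit weights and must allow zero components in $h$.

**Lemma 3.1.** *Equations (3.1) have a positive definite solution if and only if (3.2) holds. In that case (3.4) has exactly one positive root, this root is at most $r$, and one such solution is*

$$R=\Big[\sum\sigma_iu_iu_i^T\Big]^{-1}.$$

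*Moreover, the matrices $u_iu_i^T$ are linearly independent.*

*Proof.* The linear relation among the $u_i$ is unique up to scale and has at least three terms. Therefore no $u_i$ is zero and no two are parallel. Necessity of (3.2) follows from the strict triangle inequality.

Suppose that (3.2) holds. The left side of (3.4) is continuous and nonincreasing, and it tends to $\sum_{i\ge2}q_i>1$ as $\omega\to0$. For $\omega\ge2$ we have $t_i(\omega)\ge\omega-1$, so its value at $\omega=r$ is at most 1. It is strictly decreasing if some $q_i$ lies in $(0,1)$. Otherwise it equals $j/\max(1,\omega-1)$ for an integer $j\ge2$. In both cases the root is unique.

After a linear change of variables, $u_2,\dots,u_r$ are the coordinate vectors and $u_1=-v$, where $v_i=h_i/h_1$ for $i\ge2$. The matrix $vv^T$ is not diagonal, which proves the independence.

Let $D=\operatorname{diag}(\sigma_2,\dots,\sigma_r)$, which is positive definite. From $v_i^2b_i=q_i^2b_1$ and (3.4),

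$$v^TD^{-1}v=\omega b_1,\qquad1+\sigma_1v^TD^{-1}v=\omega>0.\tag{3.6}$$

Hence $\sum\sigma_iu_iu_i^T=D+\sigma_1vv^T$ is positive definite, with inverse

$$R=D^{-1}-(\sigma_1/\omega)D^{-1}vv^TD^{-1}.$$

Then (3.6) gives $v^TRv=b_1$, and (3.3) gives

$$u_i^TRu_i=b_i\,\frac{\omega t_i-(\omega-1)q_i^2}{t_i^2}=b_i,\qquad i\ge2.\qquad\square$$

Applying the lemma to the relation $\sum h_is_i-p=0$ settles the weak case.

**Corollary 3.2.** *Let $p=Sh$ with $\operatorname{nnz}(h)\ge2$. Conditions (1.1) and (1.2) have a positive definite solution if and only if $d,d_1,\dots,d_n$ are positive and each of the numbers*

$$\sqrt d,\quad|h_1|\sqrt{d_1},\quad\dots,\quad|h_n|\sqrt{d_n}$$

*is less than the sum of the others. One solution has inverse $H^+=\sum\sigma_iu_iu_i^T$, where the $u_i$ are the vectors $s_1,\dots,s_n,p$, suitably numbered, and the weights are (3.5).*

## 4. Positive definiteness and the strong quasi-Newton condition.

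Now consider (1.1) with (1.3). Write $z=S^Ty$ and $m=p^Ty=h^Tz$. When $m>0$, each direction can be made conjugate to $p$ by setting

$$u_i=s_i-\frac{z_i}{m}\,p,\qquad b_i=d_i-\frac{z_i^2}{m}.\tag{4.1}$$

For any weights $\sigma_i$, the inverse BFGS formula applied to $\sum\sigma_is_is_i^T$ gives

$$H^+=\sum_{i=1}^n\sigma_iu_iu_i^T+\frac{pp^T}{m}.\tag{4.2}$$

The choice $\sigma_i=1$ is ordinary BFGS. The choice $\sigma_i=1/d_i$ rescales the columns first, in the manner of [2], but the update then generally spoils (1.1). The weights (3.5) anticipate the effect of the update exactly.

**Theorem 4.1.** *Let $\operatorname{nnz}(h)\ge3$. Conditions (1.1) and (1.3) have a positive definite solution if and only if $m>0$ and the numbers $b_i$ in (4.1) satisfy (3.2). In that case (4.2), with the weights (3.5), is the inverse of such a solution.*

*Proof.* Clearly $m>0$ is necessary. Given this, the $u_i$ span the hyperplane $y^\perp$ and satisfy $\sum h_iu_i=0$.

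Take a basis consisting of a basis of $y^\perp$ followed by $p$. Condition (1.3) says precisely that the quadratic form of $B^+$ has matrix $\operatorname{diag}(R,m)$ in this basis, for some symmetric $R$. Then $s_i^TB^+s_i=u_i^TB^+u_i+z_i^2/m$, so (1.1) becomes (3.1). Lemma 3.1 now applies, and $\operatorname{diag}(R^{-1},1/m)$ transforms back to (4.2). □

Only $\sigma_1$ can fail to be positive. Since $t_i(1)=1$, it is negative exactly when $\ell_1^2>\sum_{i\ge2}\ell_i^2$. The BFGS formula is then applied to an indefinite matrix, yet the result is positive definite.

As an illustration, let $S=I$, $p=(1,1,1,1)^T$, $y=(12,12,7,7)^T$ and all $d_i=4$. The minimum norm correction gives $B^+_{12}=13/3>4$, so it is indefinite. Here $m=38$ and $b=(8,8,103,103)^T/38$. Thus (3.2) holds and (4.2) succeeds.

To compare the possible solutions we use the function of Byrd and Nocedal [1],

$$\Psi(A)=\operatorname{tr}A-\ln\det A-n.$$

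For a product $A$ of two positive definite matrices, $\Psi(A)\ge0$, with equality only when $A=I$. The following identity is of the Pythagorean type familiar for entropy projections [4].

**Theorem 4.2.** *Let $B^+=(H^+)^{-1}$ be the update of Corollary 3.2 or Theorem 4.1. Let $\mathcal L$ be the span of the matrices $s_is_i^T$, together with $pp^T$ in the weak case and all $pv^T+vp^T$ in the strong case. If $G$ is any positive definite matrix satisfying the same conditions as $B^+$, and $X\in\mathcal L$ is positive definite, then*

$$\Psi(XG)=\Psi(XB^+)+\Psi(H^+G).\tag{4.3}$$

*Proof.* The conditions imply that $\operatorname{tr}(YG)=\operatorname{tr}(YB^+)$ for all $Y\in\mathcal L$. Since $H^+\in\mathcal L$, we have $\operatorname{tr}(H^+G)=n$ as well as $\operatorname{tr}(XG)=\operatorname{tr}(XB^+)$. The determinant terms agree by multiplicativity. □

Taking $X=H$ shows that $B^+$ is the unique least change update in the measure that characterizes BFGS [8]. Taking $G$ to be the Hessian of a strictly convex quadratic that generated the data gives more. Although $G$ is unknown, $H^+$ is the unique minimizer of $\Psi(XG)$ over the positive definite members of $\mathcal L$. In particular, for the strong condition, no column scaling followed by a BFGS update does better in this measure, even if it is chosen with knowledge of $G$.

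## 5. Calculating the new directions.

The test (3.2) takes $\mathcal O(n)$ operations once $h$, $z$ and the curvatures are known. Each evaluation of (3.4) also takes $\mathcal O(n)$ operations, and the root can be found by bisection on $(0,r]$.

No matrix factorization is needed. In the notation of the proof of Lemma 3.1, let $U=[u_2,\dots,u_r]$, so that $Uv=-u_1$. Put

$$w=D^{-1/2}v,\qquad\beta=\frac{\sigma_1}{1+\sqrt\omega}.$$

By (3.6), $(I+\beta ww^T)^2=I+\sigma_1ww^T$. Therefore $UD^{1/2}(I+\beta ww^T)$ is a factor of $\sum\sigma_iu_iu_i^T$. Its columns are

$$s_i^+=\sqrt{\sigma_i}\,u_i-\frac{\beta h_i}{h_1\sqrt{\sigma_i}}\,u_1,\qquad i=2,\dots,r.\tag{5.1}$$

In the weak case these are the $n$ new directions. In the strong case the set is completed by $p/\sqrt m$. The work is $\mathcal O(n^2)$, whatever the sign of $\sigma_1$.

## 6. Global and superlinear convergence.

For a non-quadratic function, the curvatures and the vector $y$ refer to different Hessians. The test may then fail, or it may pass so narrowly that the weights magnify the discrepancy. A safeguard is therefore included.

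Write $g_k=\nabla f(x_k)$, $G_k=\nabla^2f(x_k)$ and $H_k=B_k^{-1}=S_kS_k^T$. Fix $\Gamma>0$. Choose $x_0$ and a nonsingular $S_0$, and scale the columns so that $s_i^TG_0s_i=1$. While $g_k\ne0$, perform the following steps.

1. Set $p_k=-\alpha_kH_kg_k$ and $x_{k+1}=x_k+p_k$. Here $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which $f(x_{k+1})\le f(x_k)+\frac14g_k^Tp_k$.
2. Set $y=g_{k+1}-g_k$ and $d_i=s_i^TG_{k+1}s_i$, where the $s_i$ are the columns of $S_k$.
3. Use the weights of Theorem 4.1 if they exist and satisfy
$$\sum|\sigma_id_i-1|\le\Gamma n.\tag{6.1}$$
Otherwise use $\sigma_i=1/d_i$.
4. Define $H_{k+1}$ by (4.2), and let $S_{k+1}$ be any square matrix with $S_{k+1}S_{k+1}^T=H_{k+1}$.

Apart from function values, only first and second derivatives along the current directions are needed. They are assumed to be exact.

We suppose that $f$ is self-concordant, has a positive definite Hessian, and attains its minimum $f_*$ at $x_*$. Thus $f$ is a closed convex function, of class $C^3$ on its open domain and $+\infty$ elsewhere, with

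$$|D^3f(x)[u,u,v]|\le2\|u\|_x^2\|v\|_x,\qquad\|u\|_x^2=u^T\nabla^2f(x)u.\tag{6.2}$$

Put

$$\Delta=f(x_0)-f_*,\qquad\Phi=-\ln\det(S_0^TG_0S_0),\qquad K=\ln(3n)+\Phi+n^2\Delta.$$

The determinant here is Powell's measure of conjugacy [14]. For any diagonal rescaling $M$ of $S_0^TG_0S_0$, we have $\Phi=\sum\ln M_{ii}-\ln\det M\le n\ln\operatorname{cond}(M)$. Below, $c$ denotes positive constants that depend only on $\Gamma$.

**Theorem 6.1.** *Under these assumptions the following statements hold.*

*(i) For every $k\ge1$, $\ f(x_k)-f_*\le\Delta\,(cK/k)^k$.*

*(ii) The steplength is halved at most $cK$ times in the entire run. Unless the iteration terminates, $x_k\to x_*$ Q-superlinearly.*

*(iii) For each $\tau>0$, the weights of Theorem 4.1 are accepted on all sufficiently late iterations for which at least three components of $h$ satisfy $|h_i|\ge\tau\|h\|$.*

The condition in (iii) is the poisedness test proposed in [3]. The proof shows that the matrices $H_k$ cannot keep changing, and that a small change forces a large reduction in $g_k^TH_kg_k$. Log-determinant potentials were used to obtain explicit rates in [16]. A related balance between progress and preconditioner changes appears in [18].

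We use the following standard consequences of self-concordance [13, Chapter 5]. If $t=\|u\|_x<1$, then

$$f(x+u)\le f(x)+\nabla f(x)^Tu+\frac{t^2}{2(1-t)}.\tag{6.3}$$

With $\nu_k^2=g_k^TG_k^{-1}g_k$,

$$\frac{\nu_k^2}{2(1+\nu_k)}\le f(x_k)-f_*,\qquad\text{and}\qquad f(x_k)-f_*\le\nu_k^2\ \text{ if }\nu_k\le\tfrac12.\tag{6.4}$$

For positive definite matrices, let $\operatorname{dist}(X,Y)$ be the least $t$ with $e^{-t}Y\preceq X\preceq e^tY$. This is a metric and is unchanged by inversion. Let $\chi(t)=\min(|t|,t^2)$. Then

$$|t|\le1+\chi(t),\qquad\chi(s+t)\le2\chi(s)+2\chi(t),\qquad\chi(t)\le3(e^t-1-t).\tag{6.5}$$

The second inequality holds because $\sqrt\chi$ is increasing and concave on $[0,\infty)$. The third follows from $e^t-1-t\ge t^2/(2+|t|)$.

Finally, define

$$\delta_k=f(x_k)-f(x_{k+1}),\qquad\epsilon_k=2\int_0^1\|p_k\|_{x_k+tp_k}\,dt,\qquad\bar G_k=\int_0^1\nabla^2f(x_k+tp_k)\,dt.$$

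**Lemma 6.2.** *The Hessians on the segment $[x_k,x_{k+1}]$ are within distance $\epsilon_k$ of each other and of $\bar G_k$. Also $\epsilon_k\le6(\delta_k+\sqrt{\delta_k})$.*

*Proof.* Let $w(t)=\|p_k\|_{x_k+tp_k}$ and $s(t)=\int_0^tw$. By (6.2), the derivative of $\ln\|u\|^2_{x_k+tp_k}$ is at most $2w(t)$ in modulus. This proves the first assertion. It also gives $w(t)\ge w(t')e^{s(t)-s(t')}$ for $t\le t'$.

With $\rho=\epsilon_k/2$, the line search condition and Taylor's formula give

$$3\delta_k\ge f(x_{k+1})-f(x_k)-g_k^Tp_k=\iint_{0\le t\le t'\le1}w(t)^2\,dt\,dt'\ge\iint_{0\le s\le s'\le\rho}e^{s-s'}\,ds\,ds'.$$

The last integral is $\rho-1+e^{-\rho}\ge\rho^2/(2+\rho)$. Hence $\rho\le3\delta_k+\sqrt{6\delta_k}$. □

Let $\hat H_k=\sum s_is_i^T/d_i$ be the matrix obtained on iteration $k$ by rescaling alone, and put

$$a_k=\operatorname{dist}(H_k,\hat H_k),\qquad\xi_k=\operatorname{dist}(H_k,H_{k+1}),\qquad A_k=\Phi+n\sum_{j\le k}\epsilon_j.$$

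**Lemma 6.3.** *For $k\ge1$,*

$$\sum_{j<k}\big[\chi(a_j)+\chi(\xi_j)\big]\le cA_k,\qquad\operatorname{dist}(H_k,G_k^{-1})\le2+cA_k.$$

*Proof.* Whichever factor $S_k$ is chosen, $\operatorname{tr}(\hat H_kG_{k+1})=n$. Therefore

$$P_k:=-\ln\det(\hat H_kG_{k+1})=\Psi(\hat H_kG_{k+1})\ge0.$$

The initial scaling gives $a_0\le\epsilon_0$ and $P_0\le\Phi+2n\epsilon_0$.

Since $(\bar G_k-B_{k+1})p_k=0$, formula (4.2) gives

$$\operatorname{tr}\big[(H_{k+1}-\hat H_k)(\bar G_k-B_{k+1})\big]=\sum(\sigma_i-1/d_i)\,s_i^T(\bar G_k-B_{k+1})s_i.\tag{6.6}$$

The right side vanishes if $\sigma_i=1/d_i$ for all $i$. Otherwise (1.1) and (6.1) hold, and Lemma 6.2 bounds it by $\Gamma n(e^{\epsilon_k}-1)$. Expanding the left side and using $\operatorname{tr}(\hat H_k\bar G_k)\le ne^{\epsilon_k}$, we find

$$\operatorname{tr}(\hat H_kB_{k+1})+\operatorname{tr}(H_{k+1}\bar G_k)\le2n+(1+\Gamma)n(e^{\epsilon_k}-1)\le2ne^{(1+\Gamma)\epsilon_k}.$$

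Let $\theta_1,\dots,\theta_{2n}$ be the logarithms of the eigenvalues of $\hat H_kB_{k+1}$ and of $H_{k+1}\hat H_{k+1}^{-1}$. The eigenvalues of the latter are the curvatures of iteration $k+1$, whose sum is $\operatorname{tr}(H_{k+1}G_{k+2})$. With $\zeta_k=(2+\Gamma)\epsilon_k+\epsilon_{k+1}$, Lemma 6.2 therefore gives

$$\sum_i e^{\theta_i-\zeta_k}\le2n,\qquad\sum_i\theta_i=\ln\frac{\det\hat H_k}{\det\hat H_{k+1}}\ge P_{k+1}-P_k-n\zeta_k.$$

By (6.5), $\sum_i\chi(\theta_i-\zeta_k)\le3(P_k-P_{k+1}+3n\zeta_k)$, and hence

$$Z_k:=\sum_i\chi(\theta_i)\le6(P_k-P_{k+1})+22n\zeta_k.$$

Summing over the iterations gives

$$\sum_{j<k}Z_j+6P_k\le cA_k.\tag{6.7}$$

Let $a_j'=\operatorname{dist}(\hat H_j,H_{j+1})$. Then $\chi(a_j')+\chi(a_{j+1})\le Z_j$ and $\xi_j\le a_j+a_j'$. The first assertion follows from (6.5) and (6.7).

For the second, (6.5) gives $a_k\le1+Z_{k-1}$ and $\operatorname{dist}(\hat H_k,G_{k+1}^{-1})\le1+3P_k$. Add these bounds to $\operatorname{dist}(G_{k+1},G_k)\le\epsilon_k$ and use (6.7). □

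*Proof of Theorem 6.1.* Put $\mu_k=g_k^TH_kg_k$ and $w_k=\chi(\xi_k)+\epsilon_k$. By Lemma 6.3, $\sum_{j<k}w_j\le cA_k$.

*The line search.* Suppose that $\alpha_k<1$, so that the step $2p_k$ was rejected. Drop subscripts and let $t=\|p\|_x$. Then

$$t^2\le e^\epsilon p^Ty\le e^{\xi+\epsilon}\alpha^2\mu.$$

If $t\le\frac1{16}$, the rejection and (6.3) give $\frac{16}7t^2>\frac32\alpha\mu$. Hence $\alpha e^{\xi+\epsilon}>\frac{21}{32}$, and $\alpha\le\frac12$ implies $\xi+\epsilon>\frac1{10}$.

If $t>\frac1{16}$, then $\epsilon\ge2te^{-\epsilon/2}$ implies $\epsilon>\frac1{10}$. Also $\alpha\mu\le4\delta$ gives $\alpha e^{\xi+\epsilon}>1/(1024\,\delta)$.

Thus, whenever $\alpha_k<1$,

$$w_k\ge\tfrac1{400},\qquad\ln(1/\alpha_k)\le7+\xi_k+\epsilon_k+\delta_k\le cw_k+\delta_k.\tag{6.8}$$

*Reduction of the gradient.* Let $C=S_k^TB_{k+1}S_k$ and $\gamma=S_k^Tg_k$. The secant condition gives $S_k^Tg_{k+1}=(I-\alpha_kC)\gamma$. Therefore

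$$\mu_k=\gamma^T\gamma,\qquad\mu_{k+1}=\gamma^T(I-\alpha_kC)^2C^{-1}\gamma.$$

The eigenvalues of $C$ lie in $[e^{-\xi_k},e^{\xi_k}]$, so $\mu_{k+1}\le e^{\xi_k}\mu_k$ always holds. If $\alpha_k=1$, the factor improves to $e^{\xi_k}(1-e^{-\xi_k})^2\le e^{\xi_k}\chi(\xi_k)$. With (6.8), this shows that on every iteration

$$\mu_{k+1}\le400\,w_ke^{1+w_k}\mu_k.\tag{6.9}$$

*The rate.* Since $\operatorname{tr}(H_0G_0)=n$, inequality (6.4) gives

$$\mu_0\le n\nu_0^2\le4n\Delta(1+\Delta)\le4\Delta e^K.$$

Multiply the inequalities (6.9), apply the arithmetic-geometric mean inequality to the $w_j$, and use the second part of Lemma 6.3. The result is

$$\nu_k^2\le\Delta\,e^{c(K+A_k)}(cA_k/k)^k.\tag{6.10}$$

As $\sum\delta_j\le\Delta$, Lemma 6.2 and the Cauchy–Schwarz inequality give

$$A_k\le\Phi+6n\Delta+6n\sqrt{(k+1)\Delta}\le c\sqrt{kK},\qquad k\ge K.$$

Thus $\nu_k^2\le\Delta(c\sqrt{K/k})^k$ for $k\ge K$. There is consequently an integer $k_0$, with $K\le k_0\le cK$, such that $\nu_k^2\le\Delta4^{-k}\le\frac14$ for $k\ge k_0$. For these $k$, (6.4) gives $\delta_k\le f(x_k)-f_*\le\nu_k^2$. Lemma 6.2 now yields the uniform bound

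$$\sup_kA_k\le A_{k_0}+6n(\Delta+\sqrt\Delta)\le cK.$$

(If the run stops by iteration $k_0$, the earlier bound on $A_k$ already gives this.) Substitution in (6.10) proves (i) for $k\ge k_0$. For $k<k_0$, statement (i) follows from $f(x_k)\le f(x_0)$ after enlarging $c$.

*Statement (ii).* We now have $\sum w_k\le cK$, so (6.8) bounds the number of halvings. Also $w_k\to0$, so $\mu_{k+1}/\mu_k\to0$ by (6.9). Since $\operatorname{dist}(H_k,G_k^{-1})$ is bounded, $\nu_{k+1}/\nu_k\to0$. By (i), $x_k\to x_*$, and near $x_*$ the quantity $\nu_k$ is comparable with $\|x_k-x_*\|$. This proves (ii).

*Statement (iii).* The test and the weights depend only on $h$, $z$ and the $d_i$. They are unchanged when $h$ and $z$ are divided by $\|h\|$. Lemma 6.3 gives $a_k\to0$ and $\xi_k\to0$. After this normalization, therefore, $d_i\to1$ and $z-h=(C-I)h\to0$.

If (iii) failed, there would be a subsequence of rejections on which $h\to h_*$, with $\operatorname{nnz}(h_*)\ge3$. The limiting data, taken with $S=I$, are satisfied by the identity matrix. So the strict inequalities of Theorem 4.1 hold in the limit, and hence late in the subsequence.

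Pass to a further subsequence on which the index of the longest side is fixed. Equation (3.4) is continuous and monotone with a unique root, so the weights converge to those of the limiting data. By Theorem 4.2 the limiting update is $I$, which is also what (4.2) gives with all weights equal to 1. By the independence in Lemma 3.1, $\sigma_i\to1$. Then (6.1) eventually holds, which is a contradiction. □

The proof of (i) and (ii) remains valid if $\sigma_i=1/d_i$ is used on every iteration, so it also covers BFGS with curvature scaling alone. The iterates are unaffected by multiplying $f$ by a positive constant, so the self-concordance constant need not be known. For a strictly convex quadratic this constant can be taken arbitrarily small, which removes the term $n^2\Delta$ from $K$. The right side of (6.6) is then zero, so the safeguard (6.1) can also be omitted.

## 7. Concluding remarks.

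When the interpolation conditions of [3] are independent, they can be met by a positive definite update whenever any positive definite matrix meets them. The only additional work is one scalar equation, and the update is optimal in the sense of (4.3).

Several matters remain open. Theorem 6.1 concerns the strong condition and exact derivatives, so the effects of differencing and rounding errors have still to be analysed. We do not know whether the factor $n^2$ in $K$ is necessary. Theorem 2.1 identifies the threshold 4 only as $\eta\to0$. No numerical comparison has been made, and experiments are needed to show how much of the gain in (4.3) translates into fewer function evaluations.
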